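# Prescribed efficient frontiers in explicitly quasiconvex set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Popovici (2007) derived the contractibility of the efficient frontier of a set-valued problem from a selection hypothesis and compactness assumptions. The selection hypothesis makes the objective map explicitly quasiconvex and, when the values are compact, makes the upward hull of each value simply shaded. We show that, for the standard ordering of $\mathbb R^n$, these two properties place no restriction on the frontier, even for continuous compact-valued maps on compact convex sets. The efficient frontier of every nonempty compact subset of $\mathbb R^n$ is realized by such a map with $2^n-2$ decision variables. This number is optimal within a factor of two, since a certain finite set requires $2^{n-1}-1$ variables. The values can be made convex, with fewer than $3^n$ variables for finite sets and with an infinite-dimensional feasible set in general. Strict convexity of the values restores contractibility.

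**Keywords** Explicit quasiconvexity · Set-valued optimization · Simply shaded sets · Efficient frontier · Dimension bounds

**Mathematics Subject Classification** 90C29 · 26E25 · 26B25 · 52A35

## 1 Introduction

A problem with finitely many continuous explicitly quasiconvex criteria on a compact convex set has a contractible efficient frontier. This theorem of Benoist (2003) follows the results of Peleg (1972) and Luc (1985) on convex sets, and it rests on the simply shaded sets of Benoist and Popovici (2000). Popovici (2007) defined explicit cone-quasiconvexity for set-valued maps. He extended to this setting both the contractibility theorem and his result on Pareto reducibility (Popovici 2005). His main theorem assumes more than explicit quasiconvexity, namely the existence of suitable upper semicontinuous selections along all segments. Later contractibility results for set-valued objectives, such as those of Chen and Han (2023), concern set order relations and use strict forms of generalized convexity.

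Some additional hypothesis is needed, because every constant map is explicitly quasiconvex. The natural candidate is that the map be continuous and that each of its values, taken alone, satisfy the conclusion of Popovici's theorem. This means that the upward hull of each value is simply shaded, which is automatic for compact convex values. One may then ask whether explicit quasiconvexity passes this property from the values to their union, or at least restricts the frontier of the union.

The aim of this paper is to show that it imposes no restriction, and to determine how many variables are needed to escape all restrictions. Let $\nu(n)$ be the least number of variables with which continuous maps of this kind, on compact convex sets, realize the upward hulls of all nonempty compact subsets of $\mathbb R^n$. We prove that, for $n\ge2$,
$$2^{n-1}-1\ \le\ \nu(n)\ \le\ 2^n-2 .$$
The lower bound comes from a finite set and uses no continuity. It is caused by the word "explicit": under plain quasiconvexity, $n$ variables suffice for every finite set. We know of no earlier bounds of this type in vector optimization. The closest phenomenon known to us is due to Jeffs (2019), who found intersection patterns that need exponential dimension for open convex sets but only linear dimension for closed ones. His result concerns different objects and is not used here.

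Section 2 fixes the terminology and reduces our constructions to scalar inequalities. The two bounds are proved in Sect. 3. In Sect. 4 we turn to convex values. Every compact set is still realized if the feasible set may be infinite-dimensional, and every finite set is realized with $3^n-2^n-1$ variables. We close by showing that strictly convex values can replace the selection hypothesis.

## 2 Explicit quasiconvexity and simply shaded values

Throughout, $n\ge2$, $I_n:=\{1,\dots,n\}$, $C:=\mathbb R^n_+$ and $e:=(1,\dots,1)$. The relations $\le$, $<$ and the minimum $y\wedge y'$ are understood componentwise. For a real number $a$ we put $a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$. The efficient and weakly efficient frontiers of $A\subset\mathbb R^n$ are denoted by $\operatorname{Min}A$ and $\operatorname{WMin}A$. We shall often use the equalities $\operatorname{int}(A+C)=A+\operatorname{int}C$ and $\operatorname{Min}(A+C)=\operatorname{Min}A$.

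A set $Z$ is *upward* if $Z=Z+C$. A closed upward set $Z$ is *simply shaded* if, whenever $z\le z'$ are boundary points of $Z$, the ray $z+\mathbb R_+(z'-z)$ lies in the boundary of $Z$.

**Lemma 2.1** *A closed upward set $Z$ is simply shaded if and only if*
$$y\in Z,\quad d\in C,\quad y+d\in\operatorname{int}Z\quad\Longrightarrow\quad y+sd\in\operatorname{int}Z\ \text{ for all } s>0. \tag{1}$$
*In particular, closed convex upward sets are simply shaded.*

*Proof* The set $\operatorname{int}Z$ is upward. Hence (1) fails exactly when, for some $d\in C$ and $s\in\,]0,1[$, the points $y$ and $y+sd$ are on the boundary while $y+d$ is not. This is the negation of the definition. For convex sets, (1) is standard. □

Let $S$ be a nonempty convex subset of a real linear space. Following Popovici (2007), a map $F:S\to2^{\mathbb R^n}$ is *explicitly quasiconvex* if
$$(F(x)+C)\cap(F(x')+\operatorname{int}C)\subset F((1-t)x+tx')+\operatorname{int}C$$
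for all $x,x'\in S$ and $t\in\,]0,1[$. Whenever continuity or compactness of $S$ is mentioned, the ambient space is a Hausdorff topological linear space. Continuity of $F$ means upper and lower semicontinuity.

A point $x$ is a weakly efficient solution if $F(x)$ meets $\operatorname{WMin}F(S)$. The problem of minimizing $F$ is *Pareto reducible* if these solutions are exactly the points $x$ for which $F(x)$ contains an efficient point of $F(S)$ with respect to some nonempty subfamily of the criteria.

Suppose that $F(S)$ is nonempty and compact and that $F(S)+C$ is simply shaded. Then $\operatorname{Min}F(S)$ is strongly contractible (Benoist 2003, Theorem 4.2), and the problem is Pareto reducible (Popovici 2005; see the proof of Proposition 4.1 in Popovici 2007). Theorem 4.1 of Popovici (2007) obtains the required ray property from the following hypothesis.

(H) If $v\in F(x)$, $v'\in F(x')$, $v\le y$ and $v'<y$, then $t\mapsto F((1-t)x+tx')$ has a componentwise upper semicontinuous selection $\varphi$ on $[0,1]$ with $\varphi(0)\le v$, $\varphi(1)\le v'$ and $\varphi(t)<y$ for $0<t<1$.

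**Definition 2.1** A map $F:S\to2^{\mathbb R^n}$ is *admissible* if it is explicitly quasiconvex, its values are nonempty and compact, and $F(x)+C$ is simply shaded for every $x\in S$. It *realizes* a set $K$ if $F(S)+C=K+C$. In that case $\operatorname{Min}F(S)=\operatorname{Min}K$.

*Remark 2.1* A map with nonempty compact values which satisfies (H) is admissible. Explicit quasiconvexity is immediate, and the condition on $F(x)$ follows by applying Popovici's theorem to the feasible set $\{x\}$. By Lemma 2.1, every explicitly quasiconvex map with nonempty compact convex values is admissible too.

**Lemma 2.2** *Let $F$ be admissible and $G(x):=F(x)+C$. Let $x$ be a convex combination of $x^1,\dots,x^m\in S$ with positive coefficients, and let $y\in G(x^j)$ for all $j$. Then $y\in G(x)$. If moreover $y\in\operatorname{int}G(x^j)$ for some $j$, then $y\in\operatorname{int}G(x)$.*

*Proof* For $m=2$ the second assertion is the definition. The first follows by applying the second to $y+\varepsilon e$, since $G(x)$ is closed. Induction on $m$ completes the proof. □

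All our maps will come from the next result.

**Proposition 2.1** *Let $K\subset\mathbb R^n$ be nonempty and compact, and let $u\in\mathbb R^n$ satisfy $z<u$ for all $z\in K$. Let $S$ be compact and convex, and let $k:S\times\mathbb R^n\to\mathbb R$ be continuous and concave in its first variable. Put $G(x):=\{y\mid k(x,y)\ge0\}$ and assume that:*

(a) *$k(x,u)>0$ for all $x\in S$;*

(b) *$K\subset G(S)$ and $G(S)\cap(u-C)\subset K+C$;*

(c) *each $G(x)$ is simply shaded and has interior $\{y\mid k(x,y)>0\}$.*

*Then $F(x):=G(x)\cap(u-C)$ defines a continuous admissible map which realizes $K$. If $k$ is concave and nondecreasing in its second variable, then* (c) *follows from* (a), *and $F$ has convex values.*

*Proof* Each $F(x)$ contains $u$ and is a closed subset of the compact set $(K+C)\cap(u-C)$. The graph of $F$ is closed, so $F$ is upper semicontinuous. By (b), $F$ realizes $K$.

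Let $v\in F(x)$ and $0<s\le1$. By (a), (c) and (1),
$$v+s(u-v)\in\operatorname{int}G(x). \tag{2}$$
By (c) and the continuity of $k$, this point belongs to $F(x')$ for all $x'$ near $x$. Hence $F$ is lower semicontinuous.

Next we have
$$F(x)+C=\{y\mid y\wedge u\in G(x)\},\qquad F(x)+\operatorname{int}C=\{y\mid y\wedge u\in\operatorname{int}G(x)\}. \tag{3}$$
Only the inclusion $\subset$ in the second equality needs comment. If $v\in F(x)$ and $v<y$, then $v+s(u-v)\le y\wedge u$ for small $s>0$, and (2) applies.

By (3) and (c), explicit quasiconvexity of $F$ follows from the concavity of $k(\cdot,y\wedge u)$. For $d\in C$ and $0<s<1$ we have
$$(y+sd)\wedge u\ \ge\ (1-s)(y\wedge u)+s\,((y+d)\wedge u).$$
Thus (3) transfers property (1) from $G(x)$ to $F(x)+C$, and $F$ is admissible.

Finally, let $k(x,\cdot)$ be concave and nondecreasing. Then $G(x)$ is closed, convex and upward. Every interior point has the form $(1-s)y+su$ with $y\in G(x)$ and $0<s<1$, so $k(x,\cdot)$ is positive there. Conversely, $\{y\mid k(x,y)>0\}$ is open. This gives (c). □

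*Example 2.1* Let $n=2$, $S=[0,1]$, $K=\{(0,1),(1,0)\}$, $u=(2,2)$ and
$$k(x,y):=\min\{\,y_1-x,\ \ y_2-1+x,\ \ x(y_1-1)+(1-x)(y_2-1)\,\}.$$
Proposition 2.1 yields a continuous explicitly quasiconvex map with compact convex values whose efficient frontier consists of two points. The solution $x=1/2$ is weakly efficient, because $(1,1)\in F(1/2)$. Both coordinates are at least $1/2$ on $F(1/2)$, so this solution is efficient for no subfamily of the criteria. Thus contractibility and Pareto reducibility both fail.

## 3 Realization of frontiers and the number of variables

For a compact set $K$, let $\mathcal P(K)$ be the set of Borel probability measures on $K$. It is convex and compact in the weak\* topology. For $A\subset I_n$ we write $z^A:=\prod_{i\in A}z_i$, with $z^\emptyset=1$.

The construction below uses the region where a family of multi-affine polynomials, closed under differentiation, is nonnegative. Regions of this kind are familiar as the points "above the roots" in Marcus et al. (2015) and as Gårding components in Fang and Ma (2026). The properties we need are proved directly.

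**Theorem 3.1** *Every nonempty compact set $K\subset\mathbb R^n$ is realized by a continuous admissible map on a compact convex subset of $\mathbb R^{2^n-2}$.*

*Proof* Put $Z:=K+C$, and let $\mathcal A$ be the family of nonempty proper subsets of $I_n$. Define
$$\gamma(z):=(z^A)_{A\in\mathcal A},\qquad \bar\gamma(\mu):=\int\gamma\,d\mu,\qquad S:=\bar\gamma(\mathcal P(K)).$$
Then $S$ is a compact convex subset of $\mathbb R^{2^n-2}$. We introduce three kinds of functions.

First, for $A\in\mathcal A\cup\{\emptyset\}$, let
$$Q_A(x,y):=\int\prod_{i\in A}(y_i-z_i)\,d\mu(z),\qquad\text{where }\bar\gamma(\mu)=x .$$
Expanding the product shows that $Q_A$ does not depend on the choice of $\mu$, is affine in $x$ and is polynomial in $y$. Moreover $Q_\emptyset=1$ and
$$Q_A(x,y+d)=\sum_{B\subset A}Q_{A\setminus B}(x,y)\,d^B. \tag{4}$$

Second, let
$$h(x,y):=\max_{\mu\in\mathcal P(K)}\Big\{\int\min_{i\in I_n}(y_i-z_i)\,d\mu(z)-\|x-\bar\gamma(\mu)\|\Big\}.$$
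The function $h$ is Lipschitz. It is concave in $x$, because the expression in braces is jointly concave in $(x,\mu)$. It is nondecreasing in $y$, and $h(x,y+se)=h(x,y)+s$.

Third, let $\omega(y)$ be the Lebesgue measure of the bounded set $Z\cap(y-C)$. The function $\omega$ is continuous and nondecreasing, and it vanishes outside $\operatorname{int}Z$. Furthermore,
$$y\le y',\quad y\ne y',\quad y'\in\operatorname{int}Z\quad\Longrightarrow\quad\omega(y)<\omega(y'). \tag{5}$$
Indeed, the points $w<y'$ close to $y'$ form a nonempty open subset of $Z$ which misses $y-C$.

We apply Proposition 2.1, with any $u$ strictly above $K$, to
$$k(x,y):=\min\Big\{h(x,y)+\omega(y),\ \min_{A\in\mathcal A}Q_A(x,y)\Big\}.$$
This function is continuous and concave in $x$. Taking any $\mu$ with $\bar\gamma(\mu)=x$ shows that $k(x,u)>0$, which is (a). Dirac measures give $k(\gamma(z),z)\ge0$ for $z\in K$. If $y\notin Z$, then $\min_i(y_i-z_i)<0$ on $K$, so $h(x,y)<0=\omega(y)$. This proves (b).

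Let $y\in G(x)$. By (4) and the properties of $h$ and $\omega$, we have $y+C\subset G(x)$ and $k(x,y+se)>0$ for $s>0$. Hence $G(x)$ is closed and upward, with interior $\{k(x,\cdot)>0\}$.

It remains to verify (1). Let $y\in G(x)$, $d\in C\setminus\{0\}$ and $s>0$. Suppose that $y':=y+sd$ is not interior to $G(x)$, so that $k(x,y')=0$. We claim that
$$Q_A(x,y')=0\quad\text{for some }A\in\mathcal A. \tag{6}$$
By the definition of $k$, we may assume that $h(x,y')+\omega(y')=0$. Since $h(x,y)+\omega(y)\ge0$ and both terms are nondecreasing, each has the same value at $y$ and at $y'$. By (5), $y'\notin\operatorname{int}Z$. Therefore $y\notin\operatorname{int}Z$, $\omega(y)=0$ and $h(x,y)=0$.

Let $\mu$ attain the maximum defining $h(x,y)$. As $y\notin\operatorname{int}Z$, we have $\min_i(y_i-z_i)\le0$ on $K$. Consequently $\bar\gamma(\mu)=x$, and $z\le y$ for $\mu$-almost every $z$. For each such $z$, the relation $y'\notin\operatorname{int}Z$ provides an index $i$ with $z_i\ge y'_i$. This forces $d_i=0$ and $z_i=y_i'$. Thus $A:=\{i\mid d_i=0\}$ belongs to $\mathcal A$, and $\prod_{i\in A}(y'_i-z_i)$ vanishes $\mu$-almost everywhere. This proves (6).

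By (4), the polynomial $t\mapsto Q_A(x,y+td)$ has nonnegative coefficients. It vanishes at $s>0$, so it vanishes identically. Hence $k(x,y+d)=0$, and $y+d$ is not interior to $G(x)$. This is (1), and (c) is proved. □

**Corollary 3.1** *Every nonempty compact subset of $\mathbb R^{n-1}$ is isometric to the efficient frontier of a continuous admissible map on a compact convex subset of $\mathbb R^{2^n-2}$.*

*Proof* Place the set in the hyperplane $y_1+\dots+y_n=0$, where distinct points are incomparable, and apply Theorem 3.1. □

For instance, the Cantor set occurs with two criteria and two variables. Every nonempty compact plane set occurs with three criteria and six variables.

We now show that exponentially many variables are unavoidable. For $B\subset\{1,\dots,n-1\}$, let $\mathbf 1_B\in\mathbb R^{n-1}$ be the indicator vector of $B$, and put
$$\tau(B):=-\sum_{i\in B}2^{i-1},\qquad z(B):=(\mathbf 1_B,\tau(B))\in\mathbb R^n .$$
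The integers $\tau(B)$ are distinct, and $B\subset B'$ implies $\tau(B)\ge\tau(B')$. Let $K_n$ be the set of the $2^{n-1}$ points $z(B)$.

**Theorem 3.2** *Let $S$ be a convex subset of a real linear space. If an admissible map $F:S\to2^{\mathbb R^n}$ realizes $K_n$, then $\dim S\ge2^{n-1}-1$.*

*Proof* Put $G(x):=F(x)+C$. For each $B$, choose $x(B)\in S$ with $z(B)\in G(x(B))$. We show that the family $(x(B))_B$ is affinely independent.

Otherwise, as in Radon's theorem, we separate the positive and negative coefficients of an affine dependence. This gives disjoint nonempty families $\mathcal U$, $\mathcal V$ of subsets and a point $x\in S$. The point $x$ is a convex combination with positive coefficients both of $(x(B))_{B\in\mathcal U}$ and of $(x(B))_{B\in\mathcal V}$. Let $B_0$ maximize $\tau$ on $\mathcal U\cup\mathcal V$. By symmetry we may assume that $B_0\in\mathcal V$. Put
$$y:=(1,\dots,1,\tau(B_0)-1),\qquad d:=(\mathbf 1_{B_0},2).$$

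We have $z(B)\le y$ for all $B\in\mathcal U$, so $y\in G(x)$ by Lemma 2.2. We also have $z(B)\le y+d$ for all $B\in\mathcal V$, and $z(B_0)<y+d$. The same lemma gives $y+d\in\operatorname{int}G(x)$. Since $G(x)$ is simply shaded, (1) yields
$$y+\tfrac12d\in\operatorname{int}G(x)\subset K_n+\operatorname{int}C .$$
Hence $z(B)<y+\frac12d$ for some $B$. For $i\le n-1$ outside $B_0$, the $i$th coordinate of $y+\frac12d$ equals $1$, so $B\subset B_0$. The last coordinate gives $\tau(B)<\tau(B_0)$. These two conclusions contradict each other. □

**Corollary 3.2** *Let $\nu(n)$ be the least $m$ such that every nonempty compact subset of $\mathbb R^n$ is realized by a continuous admissible map on a compact convex subset of $\mathbb R^m$. Then $2^{n-1}-1\le\nu(n)\le2^n-2$.*

*Remark 3.1* Both parts of admissibility are needed in Theorem 3.2. Without the condition on the values, the constant map $F\equiv K$ realizes $K$ with no variables at all.

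If explicit quasiconvexity is weakened to quasiconvexity, then $n$ variables suffice for every finite $K$, even with a continuous single-valued objective. To see this, we borrow the exponential embedding of Bayer and Sturmfels (1998). For large $\lambda$, the intervals $[\exp(\lambda c)/|K|,\exp(\lambda c)]$ are disjoint as $c$ runs through the distinct coordinates of the points of $K$. Let $\phi$ be continuous, nondecreasing and equal to $c$ on the interval associated with $c$. Let $S$ be the convex hull of the points $(\exp(\lambda z_i))_{i\in I_n}$, $z\in K$, and put $f_i(x):=\phi(x_i)$. Each $f_i$ is quasiconvex, and $K\subset f(S)$. Every $x\in S$ gives weight at least $1/|K|$ to the point associated with some $z\in K$, and then $f(x)\ge z$.

The next example shows that the upper bound in Corollary 3.2 is attained for $n=2$. We have not determined $\nu(n)$ for $n\ge3$.

*Example 3.1* Let $K\subset\mathbb R^2$ consist of $(0,0)$, $(1,0)$ and the points $c^m:=(1+1/m,-1/m)$, $m\ge1$. Suppose that a continuous admissible map $F$ on a compact interval realizes $K$, and put $G:=F+C$.

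Let $z$ be $(0,0)$ or one of the points $c^m$. Near $z$, the set $K+C$ coincides with $z+C$. So if $z\in G(x)$, both boundary rays of $z+C$ lie in the boundary of the simply shaded set $G(x)$, which gives $G(x)=z+C$. We thus obtain points $a$ and $x^m$ with $G(a)=C$ and $G(x^m)=c^m+C$. By continuity, a cluster point $b$ of $(x^m)$ satisfies $G(b)=(1,0)+C$.

One of the three distinct points $a$, $b$, $x^1$ lies between the other two. By Lemma 2.2 it cannot be $x^1$, because $(1,0)$ belongs to $G(a)\cap G(b)$ but not to $G(x^1)$. It cannot be $a$ or $b$ either, because $(3,0)$ is interior to $G(x^1)$ and is a boundary point of both $G(a)$ and $G(b)$. Hence $\nu(2)=2$.

## 4 Maps with convex values

The values constructed in Theorem 3.1 need not be convex. Convexity is easily obtained if the dimension of the feasible set is unrestricted.

**Theorem 4.1** *Every nonempty compact set $K\subset\mathbb R^n$ is realized by a continuous explicitly quasiconvex map with nonempty compact convex values on the compact convex set $\mathcal P(K)$.*

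*Proof* The function $k(\mu,y):=\int\min_i(y_i-z_i)\,d\mu(z)$ is continuous, affine in $\mu$, and concave and nondecreasing in $y$. It is positive when $y$ is strictly above $K$, and negative when $y\notin K+C$. It vanishes when $y\in K$ and $\mu$ is the Dirac measure at $y$. So Proposition 2.1 applies. □

For finite $K$ this construction uses $|K|-1$ variables. The next theorem removes the dependence on $|K|$. Together with Theorem 3.2 and Remark 2.1, it shows that the worst-case number of variables for finite sets and convex values is exponential in $n$.

**Theorem 4.2** *Every nonempty finite set $K\subset\mathbb R^n$ is realized by a continuous explicitly quasiconvex map with nonempty compact convex values on a polytope in $\mathbb R^{3^n-2^n-1}$.*

*Proof* Fix $u$ strictly above $K$. Let $V_i$ consist of $u_i+1$ and the $i$th coordinates of the points of $K$. Let $W$ be the finite set of those $p\in V_1\times\dots\times V_n$ for which no $z\in K$ satisfies $z<p$. If $y\le u$ and $y\notin K+C$, then $y<p$ for some $p\in W$. Indeed, take for $p_i$ the least element of $V_i$ exceeding $y_i$.

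*Step 1: the feasible set.* For $\lambda>0$, $p\in W$ and $z\in K$, write
$$w_j:=z_j-p_j,\qquad \zeta_j:=1-\exp(-\lambda w_j).$$
Choose $\lambda$ so large that, for all such $p$ and $z$,
$$w_j<0\ \Longrightarrow\ \zeta_j^2\ge1, \tag{7}$$
$$w_j\ne0\text{ for all }j\ \Longrightarrow\ \sum_{j\in I_n}\frac{w_j-w_j^-}{\zeta_j^2}\ge0. \tag{8}$$
Condition (8) can be met because some $w_j$ is positive, by the definition of $W$. As $\lambda\to\infty$, the terms with $w_j>0$ tend to $w_j$ and the other terms tend to $0$.

Let $\gamma(z)$ be the vector with entries $\exp(-\lambda\langle a,z\rangle)$, where $a$ runs through the nonzero vectors in $\{0,1,2\}^n$ having at least one zero entry. There are $3^n-2^n-1$ such vectors. Put $S:=\operatorname{conv}\gamma(K)$.

For each $p\in W$ we shall construct a continuous function $k_p$ on $S\times\mathbb R^n$, concave in each variable separately and nondecreasing in $y$, such that
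$$k_p(x,p)=0,\qquad k_p(\gamma(z),z)\ge0,\qquad k_p(\gamma(z),u)>0\qquad(x\in S,\ z\in K). \tag{9}$$
This will suffice. Concavity in $x$ gives $k_p(x,u)>0$ on $S$. If $y<p$ and $k_p(x,y)\ge0$, then for small $s>0$ the point $(1-s)y+su$ lies below $p$ and has positive value, contradicting monotonicity. So $k_p(x,y)<0$ whenever $y<p$, and $k:=\min_{p\in W}k_p$ satisfies the assumptions of Proposition 2.1.

*Step 2: a function concave in $x$.* Fix $p\in W$. For every nonempty $T\subset I_n$, expanding the product below gives an affine function $M_T$ on $S$ with
$$M_T(\gamma(z))=\prod_{j\notin T}\zeta_j^2\qquad(z\in K).$$
Thus $M_T\ge0$ on $S$ and $M_{I_n}=1$. With $T(z):=\{j\mid z_j=p_j\}$, we have $M_T(\gamma(z))\neq0$ exactly when $T(z)\subset T$. Choose $N\ge1$ such that $NM_T(\gamma(z))\ge1$ in all these cases.

Write $\theta:=y-p$ and $\sigma_T:=\min_{j\in T}\theta_j^+$, and abbreviate $T\setminus\{j\}$ to $T\setminus j$. For $\rho\ge0$, define $\Phi_{\{j\}}(\rho,x,y):=\rho\,\sigma_{\{j\}}$. For $|T|\ge2$, define recursively
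$$\Phi_T(\rho,x,y):=\Big(\rho-\max_{j\in T}\rho_j\Big)\sigma_T+\sum_{j\in T}\Phi_{T\setminus j}(\rho_j,x,y),\qquad \rho_j:=\min\{\rho,NM_{T\setminus j}(x)\}.$$
Fix $y$. We claim that $\Psi_T:=\Phi_T-\rho\sigma_T$ is jointly concave in $(\rho,x)$ and nondecreasing in $\rho$. For singletons $\Psi_T=0$. Otherwise
$$\Psi_T(\rho,x)=\sigma_T\min_{i\in T}\sum_{j\in T\setminus i}\rho_j+\sum_{j\in T}(\sigma_{T\setminus j}-\sigma_T)\rho_j+\sum_{j\in T}\Psi_{T\setminus j}(\rho_j,x).$$
Each $\rho_j$ is concave in $(\rho,x)$ and nondecreasing in $\rho$, and $\sigma_{T\setminus j}\ge\sigma_T\ge0$. The claim follows by induction on $|T|$. In particular, the continuous function $\Phi(x,y):=\Phi_{I_n}(1,x,y)$ is concave in $x$.

Unfolding the recursion gives
$$\Phi(x,y)=\sum_{\emptyset\ne T\subset I_n}r_T(x)\,\sigma_T .$$
The coefficient $r_T(x)$ is a sum of at most $n!$ nonnegative terms, one for each way of reaching $T$ from $I_n$ by successive deletions. In each term the argument $\rho$ satisfies $0\le\rho\le NM_T(x)$. Put $L:=n!\,N$. Since $\rho-\rho_j=(\rho-NM_{T\setminus j})^+$, we obtain
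$$r_{\{j\}}\le LM_{\{j\}},\qquad r_T\le L\,(M_T-M_{T\setminus j})^+\quad(j\in T,\ |T|\ge2). \tag{10}$$

*Step 3: concavity in $y$.* Define the nonnegative convex functions
$$b_j:=M_{\{j\}}+\sum_{T\ni j,\ |T|\ge2}(M_T-M_{T\setminus j})^+$$
and put
$$k_p(x,y):=\Phi(x,y)+L\sum_{j\in I_n}\big(M_{\{j\}}(x)\,\theta_j-b_j(x)\,\theta_j^-\big).$$
This function is continuous and concave in $x$, and $k_p(x,p)=0$. Checking separately the case where all $\theta_j$, $j\in T$, are nonnegative and the opposite case, we see that
$$\sigma_T-\sum_{j\in T}\theta_j^-=\min_{\emptyset\ne A\subset T}\sum_{j\in A}\theta_j .$$
Therefore
$$k_p=\sum_Tr_T\min_{\emptyset\ne A\subset T}\sum_{j\in A}\theta_j\ -\ \sum_j\Big(Lb_j-\sum_{T\ni j}r_T\Big)\theta_j^-\ +\ L\sum_jM_{\{j\}}\theta_j .$$
By (10) the coefficients in parentheses are nonnegative. Hence $k_p$ is concave and nondecreasing in $y$.

*Step 4: the inequalities in* (9). Let $z\in K$, $x=\gamma(z)$ and $y\ge z$. If $\theta_j<0$, then $w_j<0$. In that case (7) gives $M_{T\setminus j}(x)=\zeta_j^2M_T(x)\ge M_T(x)$ for all $T\ni j$ with $|T|\ge2$, so $b_j(x)=M_{\{j\}}(x)$. Consequently
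$$k_p(x,y)=\Phi(x,y)+L\sum_jM_{\{j\}}(x)(\theta_j-\theta_j^-),\qquad\text{where }\Phi(x,y)\ge0. \tag{11}$$

Suppose first that $T(z)=\emptyset$. Then $M_{\{j\}}(x)=\zeta_j^{-2}\prod_i\zeta_i^2>0$ for all $j$. The sum in (11) is nonnegative at $y=z$ by (8). It is strictly increasing in each coordinate of $y$, so it is positive at $y=u$.

Suppose next that $T(z)\ne\emptyset$. Then $M_{\{j\}}(x)\ne0$ only if $T(z)=\{j\}$, in which case $\theta_j\ge0$. So $k_p(x,y)\ge\Phi(x,y)\ge0$. Along any sequence of deletions from $I_n$ to $T(z)$, the argument $\rho$ remains equal to $1$, by the choice of $N$. If $|T(z)|\ge2$, then $M_{T(z)\setminus j}(x)=0$ for all $j\in T(z)$, so all the $\rho_j$ vanish at $T(z)$. Thus $r_{T(z)}(x)\ge1$, and
$$k_p(x,u)\ge\min_{j\in T(z)}(u_j-z_j)>0 .$$
This proves (9). □

*Remark 4.1* Two questions about convex values remain open here. We do not know whether the base $3$ in Theorem 4.2 can be lowered to $2$. Nor do we know whether every infinite compact set can be realized on a finite-dimensional feasible set.

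Theorems 4.1 and 4.2 show that continuity and convexity of the values cannot replace (H). Our last result shows that strict convexity can. Its assumption on the values is satisfied by singletons and by strictly convex bodies.

**Proposition 4.1** *Let $S$ be compact and convex, and let $F:S\to2^{\mathbb R^n}$ be upper semicontinuous and explicitly quasiconvex, with nonempty compact convex values. Assume that, for every $x$, the midpoint of any two distinct points of $F(x)$ belongs to $F(x)+\operatorname{int}C$. Then $F(S)+C$ is simply shaded. Consequently $\operatorname{Min}F(S)$ is strongly contractible and the problem is Pareto reducible.*

*Proof* The set $F(S)$ is compact, so $Z:=F(S)+C$ is closed. Suppose that (1) fails. Then there are $y\in Z$, $d\in C$ and $s\in\,]0,1[$ with $y+d\in\operatorname{int}Z$ and $y+sd\notin\operatorname{int}Z$. Choose $x\in S$ and $v\in F(x)$ with $v\le y$. The convex set $F(x)+C$ satisfies (1), so $y+d\notin F(x)+\operatorname{int}C$. By the midpoint assumption, $v$ is the only point of $F(x)$ in $y+d-C$.

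Choose $x'$ with $y+d\in F(x')+\operatorname{int}C$. For each $t\in\,]0,1[$, explicit quasiconvexity provides $v^t\in F((1-t)x+tx')$ with $v^t<y+d$. These points lie in the compact set $F(S)$. By upper semicontinuity, each of their cluster points as $t\to0$ lies in $F(x)\cap(y+d-C)$. Hence $v^t\to v$.

If $d_i=0$, then $v_i^t<y_i=y_i+sd_i$ for all $t$. If $d_i>0$, then $v_i\le y_i<y_i+sd_i$, so $v_i^t<y_i+sd_i$ for small $t$. Thus $v^t<y+sd$ for small $t$, contradicting $y+sd\notin\operatorname{int}Z$. Therefore $Z$ is simply shaded. The remaining assertions follow from the results of Benoist and Popovici recalled in Sect. 2. □
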